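# A short proof that the inexact feasibility pump does not cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact feasibility pump of Li and Liu searches for a feasible point of a mixed integer nonlinear program. It solves its nonlinear subproblems approximately and corrects its cuts by the residuals of the optimality conditions. We derive their non-cycling theorem from one identity: the cuts of an iteration, weighted by the nonnegative and nonzero multiplier vector of that same iteration, add up to a linear inequality that contains no residual.

It follows at once that no integer assignment is repeated, however large the residuals are. The method therefore stops when the integer variables are bounded. Under the residual bound of Li and Liu, the same identity shows that no solution of a nonlinear subproblem is repeated either. Two examples mark the limits of these statements.

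*Keywords:* Mixed integer nonlinear programming; Feasibility pump; Inexactness; Cycling; Outer approximation

## 1. Introduction

A mixed integer nonlinear programming (MINLP) problem has the form

$$
\text{(MINLP)}\qquad \min\ F(x,y)\quad\text{s.t.}\quad G(x,y)\le 0,\quad x\in X\cap\mathbb Z^{n_1},\quad y\in Y .
$$

Here $X\subset\mathbb R^{n_1}$ is a bounded polyhedron, $Y\subset\mathbb R^{n_2}$ is a polyhedron, and $G=(G_1,\dots,G_m)$ is continuously differentiable. The $G_j$ are usually taken to be convex, but our main proof does not use this.

Even finding a feasible point of (MINLP) is hard, and the feasibility pump (FP) is a standard heuristic for doing so. Fischetti, Glover and Lodi [4] introduced it for linear problems. Bonami, Cornuéjols, Lodi and Margot [2] adapted it to convex MINLP by alternating between a nonlinear programming (NLP) problem and a mixed integer linear master problem. They proved that it does not cycle when the NLPs are solved exactly and satisfy a constraint qualification. Nonconvex problems are treated in [3], and [1] is a survey.

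Approximate NLP solutions can cause cycling, as Tamm and Kronqvist [9] show for outer approximation. Li and Vicente [7] dealt with inexactness by building the residuals into the cuts. Li and Liu [6] carried that device over to FP and gave a non-cycling theorem [6, Theorem 2.1] under a bound on the residuals. That theorem is our subject, and we know of no proof of it other than theirs.

Write $z=(x,y)$ and

$$
S=\{z\in X\times Y: G(z)\le 0\},\qquad T=\{z\in X\times Y: x\in\mathbb Z^{n_1}\}.
$$

As defined in [6, Sect. 1], the pump produces master points $\bar z^k=(\bar x^k,\bar y^k)\in T$ and NLP points $\tilde z^k=(\tilde x^k,\tilde y^k)\in S\setminus T$. An NLP point in $T$ would be the feasible point that is sought.

The statement of the theorem needs some care. In the text of [6] available to us, its conclusion is $\bar x^i\ne\tilde x^k$ for $k<i$. The proof given there, however, interchanges $\tilde z^k$ and $\tilde z^i$, so the event it excludes is $\tilde z^i=\tilde z^k$. The usual meaning of non-cycling is a third assertion, $\bar x^i\ne\bar x^k$. We prove all three, and only the second needs the residual bound.

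The ingredients have a history. Adding linearizations with multipliers as weights is a classical step in outer approximation [5], and it is how Benders cuts arise from outer approximation cuts [8]. The inequality that we obtain is the one added as an extra cut in the enhanced FP of [2]. The residual corrections are those of [6,7]. Our observation is that the corrected cuts imply this inequality exactly, whatever the residuals are, and that the theorem follows from this.

Sect. 2 contains the method, the theorem and its proof. Sect. 3 gives two examples, Sect. 4 treats negative multipliers, and Sect. 5 concludes.

## 2. The inexact pump with nonnegative multipliers

Given $\bar z^k\in T$, iteration $k$ approximately solves

$$
\text{(IFP-NLP)}^k\qquad \min\ \|x-\bar x^k\|_2\quad\text{s.t.}\quad z\in S .
$$

It obtains a point $\tilde z^k$ and multipliers $\mu^k\ge0$. If $\tilde z^k\notin T$, we put

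$$
d_k=\|\bar x^k-\tilde x^k\|_2>0,\qquad e^k=(\bar x^k-\tilde x^k)/d_k .
$$

The inexact Karush–Kuhn–Tucker (KKT) conditions of [6], with residuals $r^k=(u^k,v^k)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$ and $w^k\in\mathbb R^m$, are

$$
\sum_{j=1}^m\mu_j^k\nabla G_j(\tilde z^k)-r^k=\begin{pmatrix}e^k\\0\end{pmatrix}, \tag{1}
$$

$$
\mu_j^kG_j(\tilde z^k)=w_j^k,\qquad j=1,\dots,m. \tag{2}
$$

The cuts of iteration $k$ are the inequalities $c_j^k(z)\le0$, $j=1,\dots,m$, where

$$
c_j^k(z)=\Big(\nabla G_j(\tilde z^k)-\frac{r^k}{\|\mu^k\|_1}\Big)^{\!\top}(z-\tilde z^k)+G_j(\tilde z^k)-b_j^k, \tag{3}
$$

$$
b_j^k=\begin{cases}w_j^k/\mu_j^k=G_j(\tilde z^k),&\mu_j^k>0,\\ 0,&\mu_j^k=0.\end{cases} \tag{4}
$$

As in [6], this definition presupposes $\mu^k\neq0$. The master problem $\text{(IFP-OA)}^i$ has the constraints

$$
z\in T,\qquad c_j^k(z)\le0\quad\text{for all } j \text{ and all } k<i .
$$

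Its objective, a distance to an earlier iterate, plays no part in what follows.

The residual bound of Li and Liu is the following.

**Assumption 2.1.** There is $\sigma\in(0,1)$ such that, for iterations $k<i$,

$$
\|u^k\|_2+\|v^k\|_2+\|u^i\|_2+\|v^i\|_2+\frac{\|w^i\|_1}{M}\le\frac{\sigma d_i}{\kappa M}, \tag{5}
$$

where

$$
M=d_i+\|\bar y^i-\tilde y^i\|_2,\qquad \kappa=\frac{\max\{\|\mu^k\|_1,\|\mu^i\|_1\}}{\min\{\|\mu^k\|_1,\|\mu^i\|_1\}} .
$$

**Algorithm 2.1** (Inexact FP). Choose $\bar z^0\in T$. For $k=0,1,\dots$:

1. Solve $\text{(IFP-NLP)}^k$ approximately, obtaining $\tilde z^k$. Stop if $\tilde z^k\in T$.
2. Take multipliers $\mu^k\ge0$, $\mu^k\ne0$, and residuals satisfying (1)–(2). Form the cuts (3).
3. Stop if $\text{(IFP-OA)}^{k+1}$ is infeasible. Otherwise let $\bar z^{k+1}$ be any of its feasible points, for instance an optimal one.

**Theorem 2.1.** *Let $k<i$ be iterations of Algorithm 2.1.*

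*(a) Whatever the size of the residuals, $\bar x^i\ne\bar x^k$ and $\bar x^i\ne\tilde x^k$.*

*(b) If (5) holds for this pair of iterations, then $(\tilde x^i,\tilde y^i)\ne(\tilde x^k,\tilde y^k)$.*

**Proof.** Weight the functions (3) by their own multipliers and add them. The terms $\mu_j^k\big(G_j(\tilde z^k)-b_j^k\big)$ vanish by (4), and the coefficient vectors add up to the left side of (1). Hence, for every $z=(x,y)$,

$$
\sum_{j=1}^m\mu_j^k\,c_j^k(z)=(e^k)^\top(x-\tilde x^k). \tag{6}
$$

(a) At $z=\bar z^i$ the left side of (6) is nonpositive, because $\bar z^i$ satisfies the cuts of iteration $k$. At $x=\bar x^k$ the right side is $d_k>0$. So $\bar x^i\ne\bar x^k$. Also $\bar x^i\ne\tilde x^k$, since $\bar x^i$ is integral and $\tilde x^k$ is not.

(b) Suppose that $\tilde z^i=\tilde z^k$. Then $c_j^i$ and $c_j^k$ differ only in their correction terms. By (4), $b_j^k$ is $0$ or $G_j(\tilde z^i)$, and $b_j^i=G_j(\tilde z^i)$ whenever $\mu_j^i>0$. Thus $\mu_j^i|b_j^k-b_j^i|\le|w_j^i|$ for all $j$. Using (6) for iteration $i$, and then $c_j^k(\bar z^i)\le0$, we get

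$$
\begin{aligned}
d_i=\sum_j\mu_j^i\,c_j^i(\bar z^i)
&\le\sum_j\mu_j^i\big(c_j^i(\bar z^i)-c_j^k(\bar z^i)\big)\\
&=\Big(\frac{\|\mu^i\|_1}{\|\mu^k\|_1}\,r^k-r^i\Big)^{\!\top}(\bar z^i-\tilde z^i)+\sum_j\mu_j^i(b_j^k-b_j^i)\\
&\le\kappa\Big(M\big(\|r^k\|_2+\|r^i\|_2\big)+\|w^i\|_1\Big)\ \le\ \sigma d_i .
\end{aligned}
$$

The last line uses the Cauchy–Schwarz inequality with $\|\bar z^i-\tilde z^i\|_2\le M$, and then (5) with $\|(u,v)\|_2\le\|u\|_2+\|v\|_2$. This is impossible, since $d_i>0$ and $\sigma<1$. □

**Corollary 2.1.** *Algorithm 2.1 stops after at most $|X\cap\mathbb Z^{n_1}|$ iterations, with or without Assumption 2.1.*

**Proof.** By part (a), the $\bar x^k$ are distinct elements of this finite set. □

The proof in [6] weights the cuts of iteration $k$ by the multipliers of iteration $i$ from the outset. It writes a second KKT system at the old point, derives the cross relations $\mu_j^iw_j^k=\mu_j^kw_j^i$, splits the constraint indices into two sets, and uses the signs of the complementarity residuals before it estimates. Identity (6) replaces these steps. Part (a) needs no estimate at all, and part (b) keeps from [6] only the weighting by $\mu^i$ and the closing norm estimate.

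The proof above uses neither convexity, nor optimality of $\bar z^i$, nor the inequality $G(\tilde z^k)\le0$. Non-integrality of $\tilde x^k$ is needed only for $\bar x^i\ne\tilde x^k$. Everything else needs just $d_k>0$, so it also holds if Step 1 stops only when $\tilde x^k=\bar x^k$, as in the formal stopping test of [6].

**Remark 2.1.** Part (b) also recovers the conclusion $\tilde x^i\ne\tilde x^k$ of the exact theory [2]. Let the $G_j$ be convex on the whole space, let all residuals vanish, and suppose that $\tilde x^i=\tilde x^k$. The convex function

$$
\phi(z)=\|x-\bar x^i\|_2+\sum_j\mu_j^iG_j(z)
$$

is stationary at $\tilde z^i$, so its minimum is $d_i$. Since $\tilde z^k\in S$, we have $\phi(\tilde z^k)\le d_i$. Therefore $\nabla\phi(\tilde z^k)=0$ and $\mu_j^iG_j(\tilde z^k)=0$ for all $j$. Iteration $i$ could thus have returned $(\tilde z^k,\mu^i)$ with zero residuals, which contradicts (b).

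## 3. Examples

The two examples below show that nothing has been lost in the formulation of Theorem 2.1. In both, the constraints are convex, $0<\varepsilon<1/2$, and the only nonzero residual is $v^1$, which tends to zero with $\varepsilon$.

**Example 3.1** (Part (b) cannot be strengthened to $\tilde x^i\ne\tilde x^k$). Let $X=Y=[0,1]$ and

$$
G_1=\tfrac12-x,\qquad G_2=\frac{(x-\frac12+\varepsilon y)^2-\varepsilon^2}{2\varepsilon}.
$$

Start from $\bar z^0=(0,0)$. The point $\tilde z^0=(\frac12,0)$ with $\mu^0=(1,0)$ has zero residuals. Its cuts are $x\ge\frac12$ and $-\varepsilon/2\le0$, so $\bar z^1=(1,1)$ is an optimal master point.

Take $\tilde z^1=(\frac12,1)\in S$ and $\mu^1=(0,1)$. Since $G_2(\tilde z^1)=0$ and $\nabla G_2(\tilde z^1)=(1,\varepsilon)$, the residuals are $u^1=0$, $v^1=\varepsilon$ and $w^1=0$. The new cut $x\le\frac12$ makes the next master problem infeasible, and the run ends.

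Here $M=d_1=\frac12$ and $\kappa=1$, so (5) reads $\varepsilon\le\sigma$. Assumption 2.1 therefore holds, and yet $\tilde x^1=\tilde x^0$. The identification of the full points $\tilde z^i$ and $\tilde z^k$, which the proof in [6] makes, cannot be omitted.

**Example 3.2** (The assertion $\bar x^i\ne\tilde x^k$ needs the requirement $\tilde z^k\notin T$). Let $X=[0,1]\times[-\frac12,0]$, $Y=\mathbb R$ and

$$
G_1=1-x_1,\qquad G_2=x_2-\tfrac12+\varepsilon^2y^2 .
$$

Start from $\bar z^0=(0,0,0)$. The point $\tilde z^0=(1,0,0)$ with $\mu^0=(1,0)$ has zero residuals and lies in $T$. Suppose that we continue regardless. The cuts are $x_1\ge1$ and $x_2\le\frac12$, so $\bar z^1=(1,0,1/\varepsilon)$ is an optimal master point.

The point $\tilde z^1=(1,-\frac12,1/\varepsilon)\in S$ with $\mu^1=(0,1)$ has residuals $u^1=0$, $v^1=2\varepsilon$ and $w^1=0$. The new cut $x_2\le-\frac12$ ends the run. Again $M=d_1=\frac12$ and $\kappa=1$, so (5) reads $2\varepsilon\le\sigma$. Assumption 2.1 holds, and yet $\bar x^1=\tilde x^0$.

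## 4. The inexact pump with negative multipliers

A solver may return a multiplier vector $\lambda^k\ne0$ with negative entries. Following [6, Sect. 4], set $\mu_j^k=|\lambda_j^k|$ and let (1)–(2) define the residuals for $\mu^k$. These data are admissible in Step 2 of Algorithm 2.1.

Theorem 2.1(a) and Corollary 2.1 then hold with no restriction on the size of the negative entries. Part (b) holds whenever the recomputed residuals satisfy (5).

## 5. Conclusions and final remarks

The non-cycling of the inexact FP rests on identity (6). The cuts of iteration $k$ imply $(\bar x^k-\tilde x^k)^\top(x-\tilde x^k)\le0$, and this excludes $\bar x^k$ from all later master problems. The residual bound is used only to keep the NLP points distinct, and finite termination does not depend on it.

Termination does not guarantee success. The corrected cuts may remove feasible points, so an infeasible master problem does not certify that (MINLP) is infeasible. Such runs appear in the experiments of [6].
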